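# On the size of approximate linear programs that match branch-cut-and-price bounds for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large an *approximate linear program* (ALP) for the *traveling salesman problem* (TSP) must be to dominate the *branch-cut-and-price* (BCP) bound with $t$-cycle elimination. The ALP approximates the cost-to-go of the Bellman–Held–Karp dynamic program with basis functions chosen independently of the costs. We first show that polynomials of degree less than $2t^2$ in the set of unvisited cities suffice, with one polynomial for each city and stage. This answers a question of Fukasawa, Barboza and Toriello. We then show that no choice of basis avoids the quadratic dependence on $t$, even for symmetric metric costs. For $n$ cities and $1\le t\le n$, the logarithm of the least number of basis functions is $\Theta(t^2\log(1+n/t^2))$. In particular, this number is $n^{\Theta(t^2)}$ for $t\le n^{1/3}$, although the BCP bound itself is the value of a linear program of size $n^{O(t)}$.

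## 1 Introduction

In the *traveling salesman problem* (TSP), we seek a cheapest closed route that passes once through each of a given set of cities. Exact algorithms for the problem rely on lower bounds [1], and it is natural to ask what it takes for one bounding technique to reproduce the strength of another.

We work in the complete directed graph $(V,A)$ on $V:=\{0\}\cup N$, where $0$ is the *depot*, $N:=\{1,\dots,n\}$ is the set of cities, and $n\ge2$. The costs $c\in\mathbb R^A$ are arbitrary unless stated otherwise, and $z^*(c)$ is the cost of an optimal tour. We write $\delta^+(U)$ and $\delta^-(U)$ for the arcs leaving and entering $U$, and omit braces around singletons. The classical *linear programming* (LP) relaxation [7] is

$$\min\ \sum_{a\in A}c_ax_a \tag{1a}$$

$$\text{s.t. } x(\delta^+(i))=x(\delta^-(i))=1,\quad i\in V \tag{1b}$$

$$x(\delta^+(U))\ge1,\quad \emptyset\ne U\subseteq N;\qquad x\ge0. \tag{1c}$$

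We denote its feasible region by $P_{HK}$ and its value, the Held-Karp bound [16], by $z_{HK}(c)$.

*Approximate linear programming* (ALP) [8, 21] bounds a *dynamic program* (DP) by restricting its cost-to-go to the span of a few basis functions. Toriello [22] applied the technique to the DP of Bellman [3] and Held and Karp [15], and obtained a hierarchy $\mathrm{ALP}_0,\mathrm{ALP}_1,\dots$ of TSP bounds. A second hierarchy comes from *branch-cut-and-price* (BCP) [12]. Its member $\mathrm{BCP}_t$ requires a solution of (1) to be a mixture of walks that have no cycles of length $t$ or less [17, 18].

Fukasawa, Barboza and Toriello [11] showed that the two hierarchies are incomparable. In particular, each $\mathrm{ALP}_s$ is weaker than $\mathrm{BCP}_1$ on some instance. They closed by asking for an enhanced ALP that matches the BCP bounds. We construct one, and show that the logarithm of its size is optimal up to a constant factor. Throughout, a basis may depend on $n$ and $t$, but not on the costs. Our results are the following:

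i) For $t\ge2$, polynomials of degree less than $(e-1)t(t-1)$, one for each city and stage, give a bound at least as strong as $\mathrm{BCP}_t$ for all costs. For $t=2$, at most $n^3$ basis functions suffice and the ALP is solvable in polynomial time. For every fixed $t$, a polynomial-size restriction of the ALP still dominates $\mathrm{BCP}_t$.

ii) Every basis whose ALP dominates $\mathrm{BCP}_t$, even only on symmetric metric instances, has $\exp(\Omega(t^2\log(1+n/t^2)))$ elements. We make no assumption on the form of the basis functions.

iii) These estimates agree up to an absolute constant in the exponent for all $1\le t\le n$. For example, when $t=\lceil\sqrt n\rceil$ the BCP bound is given by an LP of size $2^{O(\sqrt n\log n)}$, but an ALP needs $2^{\Omega(n)}$ basis functions to dominate it.

Exponential lower bounds are known for exact extended formulations of the TSP [9], and for those given by uncapacitated network flows [10]. Those results count inequalities. An ALP keeps all the exponentially many inequalities of the DP and only limits the number of dual variables, so they do not bound its basis. Closer to (i) is the work of Irnich and Villeneuve [18], who show that $t$-cycle elimination needs a number of labels per state that is bounded in terms of $t$. Their labels depend on the costs, whereas we need one linear space for all costs. Our degree bound uses the Euler characteristic to cancel terms in an inclusion-exclusion formula, an idea going back to Naiman and Wynn [19]; see also [13].

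Section 2 defines the two kinds of bounds. Section 3 constructs the enhanced ALP, and Section 4 proves the lower bound. Section 5 compares the two estimates, and Section 6 lists some remaining questions.

## 2 Preliminaries

### 2.1 Approximate Linear Programming Bounds

A DP state is a pair $(i,U)$, where $i\in N$ is the current city and $U\subseteq N\setminus i$ is the set of unvisited cities. Its *stage* is $n-|U|$. Let $\mathcal S$ be the set of states. The value $z^*(c)$ is the optimum of the following LP in $z\in\mathbb R$ and $y\in\mathbb R^{\mathcal S}$:

$$\max\ z \tag{2a}$$

$$\text{s.t. } z-y(i,N\setminus i)\le c_{0i},\quad i\in N \tag{2b}$$

$$y(i,U\cup j)-y(j,U)\le c_{ij},\quad i\in N,\ j\in N\setminus i,\ U\subseteq N\setminus\{i,j\} \tag{2c}$$

$$y(i,\emptyset)\le c_{i0},\quad i\in N. \tag{2d}$$

For a linear subspace $\Phi\subseteq\mathbb R^{\mathcal S}$, the *ALP over* $\Phi$ is (2) with the restriction $y\in\Phi$. We denote its value by $z_\Phi(c)$, taken to be $-\infty$ if it is infeasible. The number of basis functions is $\dim\Phi$.

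The first member of Toriello's hierarchy uses functions that are affine in $U$.

**Lemma 1** ([22]; see also [11, Lemma 1]). *For every $c$, problem (2) has a feasible solution with $z\ge z_{HK}(c)$ and $y(i,U)=\pi_{i,\emptyset}+\sum_{k\in U}\pi_{i,k}$ for some real coefficients $\pi$.*

The signs of the costs play no role here. Adding a constant to every arc cost is absorbed by adding the same multiple of $|U|+1$ to $y$.

Every set function $f:2^N\to\mathbb R$ has a unique expansion

$$f(U)=\sum_{W\subseteq U}\hat f(W),\qquad\text{where}\quad \hat f(W)=\sum_{Y\subseteq W}(-1)^{|W\setminus Y|}f(Y). \tag{3}$$

Its *degree* is the largest $|W|$ with $\hat f(W)\ne0$. This is the degree of $f$ as a multilinear polynomial in the indicator vector of $U$. Let $\Phi_d$ be the space of all functions of the form

$$y(i,U)=y_{i,\,n-|U|}(U),$$

where each $y_{i,\ell}$ is a set function of degree at most $d$. Terms with $i\in W$ vanish on the states with current city $i$, so

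$$\dim\Phi_d\le n^2\sum_{s=0}^d\binom{n-1}{s}. \tag{4}$$

The function in Lemma 1 belongs to $\Phi_1$, and $\dim\Phi_1\le n^3$.

We also use the following form of complementary slackness.

**Lemma 2.** *Let $(z,y)$ be feasible for (2) with $z=z^*(c)$. If an optimal tour passes through the state $(i,U)$, then $y(i,U)$ is the cost of the part of that tour from $i$ back to the depot.*

*Proof.* The constraints of (2) along the tour add up to $z\le z^*(c)$, so they are all tight. Now add those that follow the state $(i,U)$. □

### 2.2 Branch-Cut-and-Price

**Definition 3.** Let $1\le t\le n$. A *prefix* of length $\ell\in\{1,\dots,n\}$ is a sequence $(0,v_1,\dots,v_\ell)$ with $v_1,\dots,v_\ell\in N$ and $v_a\ne v_b$ whenever $0<b-a\le t$. A *$t$-cycle-free $n$-path* is a prefix of length $n$ followed by the depot.

The cost $c(q)$ of such a sequence $q$ counts arcs with multiplicity. Let $P_t$ be the convex hull of the arc-count vectors of the $t$-cycle-free $n$-paths, and define

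$$z^t_{path}(c):=\min\{c^\top x:x\in P_t\},\qquad z^t_{BCP}(c):=\min\{c^\top x:x\in P_t\cap P_{HK}\}.$$

The latter is the $\mathrm{BCP}_t$ bound of [11], where the degree equation at the depot makes the path weights sum to one. It is nondecreasing in $t$, and $z^t_{path}\le z^t_{BCP}\le z^*$.

The $t$-cycle-free $n$-paths are the source-sink paths of an acyclic network whose nodes record the position and the last $t$ cities. Also, $P_{HK}$ has a compact flow formulation [6]. Hence $z^t_{BCP}$ is the value of an LP of size $n^{O(t)}$.

**Definition 4.** A space $\Phi$ *matches* $\mathrm{BCP}_t$ on a class of costs if $z_\Phi(c)\ge z^t_{BCP}(c)$ for every $c$ in the class. Let $D(n,t)$ be the least dimension of a space that matches $\mathrm{BCP}_t$ on all costs. Let $D_{met}(n,t)$ be the least dimension of a space that matches it on symmetric costs with entries in $[1,2]$.

Costs in $[1,2]$ satisfy the triangle inequality, and clearly $D_{met}(n,t)\le D(n,t)$. It is essential that $\Phi$ is fixed before the costs, since otherwise it could be spanned by the exact cost-to-go alone.

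## 3 On the strength of polynomial approximations

For $t\ge2$, define

$$\rho:=\frac{t}{t-1},\qquad w_a:=t\rho^{\,t-1-a}\quad(1\le a\le t-1),$$

$$w:=\sum_{a=1}^{t-1}w_a=t(t-1)(\rho^{t-1}-1),\qquad d_t:=\lceil w\rceil-1.$$

Then $d_2=1$. Since $2\le\rho^{t-1}<e$, we have $1\le d_t<(e-1)t(t-1)$ in general.

**Theorem 5.** *For $2\le t\le n$, the space $\Phi_{d_t}$ matches $\mathrm{BCP}_t$ on all costs.*

The difficulty is that a state does not record which cities were visited last. One could assign to $(i,U)$ the cost of a cheapest prefix whose last $t$ cities avoid $U$, but this is a minimum of many terms and need not have low degree. We instead allow a *distribution* of prefixes in which each city of $U$ is unlikely to have been visited recently. This condition is convex, and the next lemma turns convexity into a degree bound.

**Lemma 6.** *Let $w>0$, and let $K\subseteq\{p\in\mathbb R^N_+:\sum_kp_k\le w\}$ be a polytope, possibly empty. Let $f_K(U)=1$ if some $p\in K$ has $p_k\le1$ for all $k\in U$, and let $f_K(U)=0$ otherwise. Then $\hat f_K(W)=0$ whenever $|W|\ge w$.*

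*Proof.* Write $[P]$ for the indicator function of a set $P\subseteq\mathbb R^N$. There is a linear functional $\chi$ on the span of the indicator functions of polytopes such that $\chi([P])=1$ for every nonempty polytope $P$. This is the Euler characteristic; see [2, Section I.7].

Let $L_k:=\{p:p_k\le1\}$. The intersection of $K$ with any of these halfspaces is either empty or a nonempty polytope. Thus for every $Y\subseteq N$,

$$f_K(Y)=\chi\Big([K]\prod_{k\in Y}[L_k]\Big).$$

By (3) and linearity,

$$\hat f_K(W)=\chi\Big([K]\prod_{k\in W}\big([L_k]-1\big)\Big).$$

The function inside $\chi$ is nonzero only at points $p\in K$ with $p_k>1$ for every $k\in W$. If $|W|\ge w$, such a point would have $\sum_kp_k>w$. The function is then identically zero, and so $\hat f_K(W)=0$. □

We next construct functions that play the role of the cost incurred so far.

**Lemma 7.** *Let $2\le t\le n$ and $c\in\mathbb R^A$. There are set functions $g_{i,\ell}$, for $i\in N$ and $1\le\ell\le n$, such that:*

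*(a) $g_{i,1}(N\setminus i)\le c_{0i}$;*

*(b) $g_{j,\ell+1}(U)\le g_{i,\ell}(U\cup j)+c_{ij}$ for $\ell<n$, $i\ne j$ and every $U\subseteq N\setminus\{i,j\}$;*

*(c) $g_{i,n}(\emptyset)+c_{i0}\ge z^t_{path}(c)$;*

*(d) $g_{i,\ell}$ has degree at most $d_t$, and so does $U\mapsto\mathbb 1\{g_{i,\ell}(U)\le\theta\}$ for every $\theta\in\mathbb R$.*

*Proof.* Let $Q_{i,\ell}$ be the finite, nonempty set of prefixes of length $\ell$ that end at $i$. For $q=(0,v_1,\dots,v_\ell)\in Q_{i,\ell}$, define a *load vector* $p(q)\in\mathbb R^N_+$ by

$$p_k(q):=\begin{cases}w_a&\text{if }k=v_{\ell-a}\text{ for some }1\le a\le\min\{t,\ell\}-1,\\0&\text{otherwise.}\end{cases}$$

The cities in the first case are distinct, so this is well defined, and $\sum_kp_k(q)\le w$.

Suppose $\ell<n$ and $j\in N\setminus i$, and write $qj$ for $q$ followed by $j$. We record two facts. First, $qj$ is a prefix exactly when $p_j(q)=0$, and otherwise $p_j(q)\ge w_{t-1}=t$. Second, if $qj$ is a prefix, then

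$$p_k(qj)\le p_k(q)/\rho,\qquad k\in N\setminus\{i,j\}. \tag{5}$$

Indeed, if such a city $k$ has load $w_a$ in $qj$, then $a\ge2$ and its load in $q$ is $w_{a-1}=\rho w_a$.

Call a probability distribution on $Q_{i,\ell}$ *light on* $U$ if $\mathbb E\,p_k(q)\le1$ for every $k\in U$. Put $B_\ell:=(2n-\ell)\|c\|_\infty$. We define $g_{i,\ell}(U)$ to be the least $\theta$ such that either $\theta\ge B_\ell$, or some distribution on $\{q\in Q_{i,\ell}:c(q)\le\theta\}$ is light on $U$. The least value exists because $Q_{i,\ell}$ is finite.

Part (a) holds because the prefix $(0,i)$ has load vector zero.

For (c), every prefix costs at most $n\|c\|_\infty=B_n$. Thus $g_{i,n}(\emptyset)$ is the cost of a cheapest member of $Q_{i,n}$. Appending the depot to that prefix gives a $t$-cycle-free $n$-path.

For (b), let $\theta=g_{i,\ell}(U\cup j)$. If $\theta=B_\ell$, then $\theta+c_{ij}\ge B_{\ell+1}$ and we are done. Otherwise there is a distribution on prefixes $q\in Q_{i,\ell}$ of cost at most $\theta$ that is light on $U\cup j$. Since $\mathbb E\,p_j(q)\le1$, the first fact gives

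$$\Pr[\,p_j(q)=0\,]\ge1-1/t=1/\rho.$$

Condition on this event and append $j$. We obtain a distribution on members of $Q_{j,\ell+1}$ of cost at most $\theta+c_{ij}$. For $k\in U$, inequality (5) and the nonnegativity of loads yield

$$\mathbb E\big[p_k(qj)\mid p_j(q)=0\big]\le\frac{\mathbb E\,p_k(q)}{\rho\,\Pr[\,p_j(q)=0\,]}\le1.$$

The new distribution is therefore light on $U$, which proves (b).

For (d), the indicator $\mathbb 1\{g_{i,\ell}\le\theta\}$ is constant when $\theta\ge B_\ell$. When $\theta<B_\ell$, it equals $f_K$ for

$$K=\operatorname{conv}\{p(q):q\in Q_{i,\ell},\ c(q)\le\theta\},$$

so it has degree at most $d_t$ by Lemma 6. Finally, if $\theta_1<\dots<\theta_b$ are the values taken by $g_{i,\ell}$, then

$$g_{i,\ell}=\theta_b-\sum_{s<b}(\theta_{s+1}-\theta_s)\,\mathbb 1\{g_{i,\ell}\le\theta_s\},$$

which also has degree at most $d_t$. □

*Proof of Theorem 5.* Write $z^t_{BCP}(c)$ as the minimum of $c^\top x$ over $x\in P_{HK}$ and $x'\in P_t$ with $x=x'$. This LP is feasible and bounded. Dualizing the equations $x=x'$ gives a decomposition $c=c'+c''$ with

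$$z^t_{BCP}(c)=z_{HK}(c')+z^t_{path}(c'').$$

Let $(z',y')$ be the solution given by Lemma 1 for the costs $c'$. Apply Lemma 7 to $c''$, and set

$$z'':=z^t_{path}(c''),\qquad y''(i,U):=z''-g_{i,\,n-|U|}(U).$$

Parts (a), (b) and (c) give (2b), (2c) and (2d) for $(z'',y'')$ with costs $c''$. Part (d) gives $y''\in\Phi_{d_t}$. Hence $(z'+z'',y'+y'')$ is feasible for the ALP over $\Phi_{d_t}$ with costs $c$, and its value is at least $z^t_{BCP}(c)$. □

Enlarging the space cannot lower the bound. Adding the basis of $\mathrm{ALP}_s$ to $\Phi_{d_t}$ therefore gives a single ALP that dominates both $\mathrm{ALP}_s$ and $\mathrm{BCP}_t$.

We finish this section with the question of computation. When $d\ge2$, separating (2c) over $\Phi_d$ is a binary polynomial optimization problem, and we do not claim that $z_{\Phi_d}$ can be computed efficiently. A tractable part of the feasible region is enough to match BCP.

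**Proposition 8.** *For rational costs, $z_{\Phi_1}(c)$ can be computed in polynomial time. Moreover, for every fixed $t\ge2$ there is an explicit LP of size polynomial in $n$ whose feasible solutions project to feasible solutions of the ALP over $\Phi_{d_t}$, and whose value is at least $z^t_{BCP}(c)$.*

*Proof.* For $y\in\Phi_1$ and fixed $i$, $j$ and $|U|$, the left side of (2c) is affine in $U$. It can be maximized over sets of that size by sorting the coefficients. The first claim follows from the equivalence of separation and optimization [14].

For the second claim, let $d=d_t$. The variables are $z$, the coefficients of the set functions $y_{i,\ell}$, and multipliers $\nu\ge0$. We keep (2b) and (2d). In place of (2c), we require for all $i\ne j$ and $\ell<n$ that

$$c_{ij}-y_{i,\ell}(U\cup j)+y_{j,\ell+1}(U)=\sum_{I,J}\nu^{ij\ell}_{I,J}\,\mathbb 1\{I\subseteq U,\ J\cap U=\emptyset\} \tag{6}$$

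holds identically in $U\subseteq N\setminus\{i,j\}$. The sum is over disjoint $I,J\subseteq N\setminus\{i,j\}$ with $|I|+|J|\le2d^4$. Comparing multilinear coefficients expresses (6) by polynomially many linear equations, and (6) implies (2c).

It remains to show that the solution in the proof of Theorem 5 admits such multipliers. The contribution of $c'$ and $y'$ to the left side of (6) is affine and nonnegative for all $U$. It is therefore a nonnegative combination of the functions $1$, $\mathbb 1\{k\in U\}$ and $\mathbb 1\{k\notin U\}$. The contribution of $c''$ and $y''$ equals

$$\int_{\mathbb R}\Big(\mathbb 1\{g_{j,\ell+1}(U)\le\theta+c''_{ij}\}-\mathbb 1\{g_{i,\ell}(U\cup j)\le\theta\}\Big)\,d\theta.$$

By Lemma 7(b) and (d), this is a finite nonnegative combination of $\{0,1\}$-valued functions of degree at most $d$. By a theorem of Nisan and Smolensky (see [5]), every such function has a decision tree of depth at most $2d^4$. Summing over the accepting leaves of the tree writes the function in the form required by (6). □

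## 4 Limits of arbitrary approximations

We now show that a different choice of basis cannot remove the quadratic exponent.

**Theorem 9.** *Let $r\ge2$ be an integer, and put $\Delta:=\binom{r+1}{2}$ and $m:=\lfloor(n-2)/6\rfloor$. If $6r+7\le t\le n$ and $\Delta\le m$, then*

$$D_{met}(n,t)\ge\binom m\Delta.$$

The idea is to arrange $\Delta$ groups of cities in $r$ rows. The salesman earns a bonus for visiting a whole row just before a certain hub, and another for visiting one group from each row just after it. Collecting both creates a cycle of length $O(r)$, which BCP forbids. Which bonus is available, however, is a function of degree $\Delta$ of the visited set, and an ALP must represent that function exactly.

This function is a variant of the tribes function of Ben-Or and Linial [4]. The six-city gadget below is an undirected variant of the cycle used by Noon and Bean [20] for the generalized TSP.

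### 4.1 A family of instances on which $\mathrm{BCP}_t$ is tight

Partition $N$ into *cells* $C_1,\dots,C_m$ of six cities each and a *hub* $H$, so that $2\le|H|\le7$. For each $Z\subseteq[m]:=\{1,\dots,m\}$ with $|Z|=\Delta$, we define an undirected graph $G_Z$ on $V$.

The edges inside the hub and the cells do not depend on $Z$. The hub induces a path with ends $h^-$ and $h^+$. The cell $C_u$ induces a six-cycle whose cities, in cyclic order, are

$$F_u^-,\ F_u^+,\ R_u^-,\ R_u^+,\ T_u^-,\ T_u^+.$$

We call the pairs $\{F_u^+,R_u^-\}$, $\{R_u^+,T_u^-\}$ and $\{T_u^+,F_u^-\}$ *links*. A Hamiltonian path of the six-cycle that uses all three links omits one of the other three edges. Its two ends are therefore the cities $F_u^\pm$, the cities $R_u^\pm$, or the cities $T_u^\pm$. We call these three paths the *free*, *row* and *transversal passages* of the cell.

Split $Z$ in any fixed way into ordered *rows* $Z_1,\dots,Z_r$ with $|Z_s|=r+1-s$. The remaining edges of $G_Z$ are of three kinds.

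i) *Row edges.* Join $R_u^+$ to $R_{u'}^-$ if $u'$ immediately follows $u$ in a row. Join $R_u^+$ to $h^-$ if $u$ is last in its row.

ii) *Transversal edges.* Join $h^+$ to $T_u^-$ for all $u\in Z_1$. For $s<r$, join $T_u^+$ to $T_{u'}^-$ for all $u\in Z_s$ and $u'\in Z_{s+1}$.

iii) *Free edges.* Call the following vertices *open*: the depot, $h^-$, $h^+$, every $F_u^\pm$, every $R_u^-$ with $u$ first in its row, and $T_u^+$ for $u\in Z_r$. Join any two open vertices, unless they lie in the same cell or both lie in the hub.

The row edges at $h^-$ and the transversal edges at $h^+$ are the *bonus edges*. Let $\sigma_{ij}=-1$ on bonus edges, $\sigma_{ij}=1$ on free edges with an end in the hub, and $\sigma_{ij}=0$ on all other pairs. Let $\beta_{ij}=0$ if $ij$ is an edge of $G_Z$, and $\beta_{ij}=1$ otherwise.

We also need costs that force walks to follow passages. For a partition $\mathcal P$ of $N$, let $b(i)$ be the size of the block containing $i$, with $b(0)=0$. Put $\alpha^{\mathcal P}_{ij}=0$ if $i$ and $j$ lie in the same block, and $\alpha^{\mathcal P}_{ij}=b(i)+b(j)$ otherwise. A *run* of an $n$-path is a maximal stretch of consecutive cities in one block.

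**Lemma 10.** *If every block of $\mathcal P$ has size at most $t$, then every $t$-cycle-free $n$-path $q$ satisfies $\alpha^{\mathcal P}(q)\ge2n$. Equality holds if and only if each run visits every city of its block exactly once.*

*Proof.* A run in a block $B$ contributes $|B|$ to the arc entering it and $|B|$ to the arc leaving it. Any $t+1$ or fewer consecutive cities of $q$ are distinct. Since $|B|\le t$, the run has at most $|B|$ cities and they are distinct. The lengths of the runs sum to $n$, and both claims follow. □

Let $\mathcal P_1$ consist of the cells and the hub, and let $\mathcal P_2$ consist of the links and the hub. With $M:=n+1$, define

$$\tilde c^{\,Z}:=M\big(\alpha^{\mathcal P_1}+\alpha^{\mathcal P_2}+\beta\big)+\sigma,\qquad c^Z_{ij}:=1+\frac{\tilde c^{\,Z}_{ij}}{24M}. \tag{7}$$

These costs are symmetric. We have $0\le\tilde c^{\,Z}_{ij}\le M(13+9+1)+1\le24M$, so the entries of $c^Z$ lie in $[1,2]$. Every $n$-path has $n+1$ arcs, so $c^Z$ and $\tilde c^{\,Z}$ rank the $n$-paths in the same order.

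**Lemma 11.** *Every $t$-cycle-free $n$-path $q$ satisfies $\tilde c^{\,Z}(q)\ge4nM$.*

*Proof.* By Lemma 10, the integer $\alpha^{\mathcal P_1}(q)+\alpha^{\mathcal P_2}(q)+\beta(q)$ is at least $4n$. If it is larger, the claim follows from $\sigma(q)\ge-(n+1)=-M$. Assume then that it equals $4n$. We must show that $\sigma(q)\ge0$.

Under this assumption $q$ uses only edges of $G_Z$, and Lemma 10 holds with equality for both partitions. Each run in a cell is thus a Hamiltonian path of the cell that uses all three links, that is, a passage. Each run in the hub follows the hub path from one end to the other.

The only arcs on which $\sigma$ is nonzero enter or leave the hub, and each of these has value $\pm1$. It therefore suffices to show that no hub run is both entered and left along bonus edges.

Suppose that one is. After reversing $q$ if necessary, this run goes from $h^-$ to $h^+$. It is entered from $R_u^+$, where $u$ is last in some row $Z_s$. The preceding run is then the row passage of $C_u$, which starts at $R_u^-$. Unless $u$ is first in its row, the only edge at $R_u^-$ that leaves $C_u$ is the row edge from the previous cell. Repeating this argument, the $r+1-s$ cell runs immediately before the hub pass through all the cells of $Z_s$.

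Similarly, the run after the hub is the transversal passage of a cell of $Z_1$. For $u\in Z_a$ with $a<r$, the only edges at $T_u^+$ that leave $C_u$ are transversal edges to cells of $Z_{a+1}$. Hence the $s$-th cell run after the hub lies in a cell of $Z_s$.

That cell is passed twice. Between the two passages there are at most $(r-s)+(s-1)=r-1$ other passages and one hub run. The last city of the first passage therefore occurs again within

$$6(r-1)+7+6=6r+7\le t$$

steps, which contradicts the assumption that $q$ is $t$-cycle-free. □

For $X\subseteq[m]$, write $x_u:=\mathbb 1\{u\in X\}$ and define

$$U_X:=\bigcup_{u\notin X}C_u,\qquad \tau_Z(X):=\prod_{s=1}^r\Big(1-\prod_{u\in Z_s}x_u\Big).$$

Thus $\tau_Z(X)=1$ if $X$ contains no row, and $\tau_Z(X)=0$ otherwise. The states $(h^+,U_X)$ do not depend on $Z$.

**Lemma 12.** *We have $z^t_{BCP}(c^Z)=z^*(c^Z)$. Moreover, there are constants $\kappa_0,\kappa_1$ such that, for every $X\subseteq[m]$, some optimal tour passes through $(h^+,U_X)$ and has remaining cost*

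$$\kappa_0+\kappa_1|X|-\frac{\tau_Z(X)}{12M}. \tag{8}$$

*Proof.* Suppose first that $X$ contains a row $Z_s$. From the depot, take the free passages of the cells in $X\setminus Z_s$, then the row passages of $Z_s$ in order, and then the hub from $h^-$ to $h^+$. Finish with the free passages of the cells outside $X$, and return to the depot. This tour enters the hub along a bonus edge and leaves it along a free edge.

Suppose next that $X$ contains no row, and choose $u_s\in Z_s\setminus X$ for each $s$. Take the free passages of the cells in $X$, then the hub from $h^-$ to $h^+$, and then the transversal passages of $C_{u_1},\dots,C_{u_r}$. Finish with the free passages of the remaining cells. This tour enters the hub along a free edge and leaves it along a bonus edge.

In both cases the tour uses only edges of $G_Z$, satisfies Lemma 10 with equality for both partitions, and has $\sigma$-cost zero. Its $\tilde c^{\,Z}$-cost is thus $4nM$. By Lemma 11 it is a cheapest $t$-cycle-free $n$-path. Consequently it is an optimal tour, and $z^t_{path}(c^Z)=z^t_{BCP}(c^Z)=z^*(c^Z)$.

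The part of the tour after $h^+$ has $6(m-|X|)+1$ arcs. For each of the two partitions, its $\alpha$-cost is $|H|+12(m-|X|)$. Its $\beta$-cost is zero, and its $\sigma$-cost is $1-2\tau_Z(X)$. Substituting into (7) gives (8). □

### 4.2 Matching $\mathrm{BCP}_t$ requires many basis functions

*Proof of Theorem 9.* Let $\Phi$ match $\mathrm{BCP}_t$ on symmetric costs with entries in $[1,2]$. By Lemma 12, for each $Z$ the ALP over $\Phi$ with costs $c^Z$ has a solution $y^Z\in\Phi$ of value $z^*(c^Z)$. By Lemma 2, the function

$$X\mapsto y^Z(h^+,U_X)$$

equals (8) for every $X\subseteq[m]$.

As a multilinear polynomial in $x_1,\dots,x_m$, the function (8) has degree $\Delta\ge3$. Its only monomial of that degree is $\prod_{u\in Z}x_u$. These monomials differ for different $Z$, so the $\binom m\Delta$ functions obtained in this way are linearly independent. They are restrictions of members of $\Phi$ to one fixed set of states, and hence $\dim\Phi\ge\binom m\Delta$. □

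The same instances show that the degree in Theorem 5 has the right order.

**Corollary 13.** *Let $t\ge19$ and $n\ge t^2$. If $\Phi_d$ matches $\mathrm{BCP}_t$ on symmetric costs with entries in $[1,2]$, then $d\ge(t-6)(t-12)/72$.*

*Proof.* Take $r=\lfloor(t-7)/6\rfloor$. Then $\Delta\ge(t-6)(t-12)/72$ and $2\Delta\le t^2/36\le m$. Fix $Z$, and choose distinct partners $\bar u\in[m]\setminus Z$ for the elements $u\in Z$. For $\xi\in\{0,1\}^Z$, let

$$X(\xi):=\{u:\xi_u=1\}\cup\{\bar u:\xi_u=0\}.$$

All the states $(h^+,U_{X(\xi)})$ have the same stage, and the indicator vector of $U_{X(\xi)}$ is affine in $\xi$. On these states, a member of $\Phi_d$ is therefore a polynomial in $\xi$ of degree at most $d$. By Lemmas 2 and 12, some member must equal (8), which has degree $\Delta$ in $\xi$. Thus $d\ge\Delta$. □

## 5 Comparison of the upper and lower bounds

Combining the last two sections determines the size of the smallest matching ALP for every $t$.

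**Theorem 14.** *There is an absolute constant $\gamma>0$ such that, for all $n\ge2$ and $1\le t\le n$,*

$$\gamma\,t^2\ln\Big(1+\frac n{t^2}\Big)\ \le\ \ln D_{met}(n,t)\ \le\ \ln D(n,t)\ \le\ 6\,t^2\ln\Big(1+\frac n{t^2}\Big).$$

*Proof.* Let $\psi(x):=x\ln(1+n/x)$ for $x>0$. This function is increasing and at most $n$, and $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$.

We start with the upper bound. If $2t^2>n$, take $\Phi=\mathbb R^{\mathcal S}$. Its dimension is $n2^{n-1}\le4^n$, while $\psi(t^2)\ge\psi(n/2)\ge n/2$, so the bound holds.

If $2t^2\le n$, then $\Phi_{2t^2}$ matches $\mathrm{BCP}_t$ by Theorem 5; for $t=1$ we use $z^1_{BCP}\le z^2_{BCP}$. By (4),

$$\ln D(n,t)\le2\ln n+2t^2\ln\frac{en}{2t^2}\le2\psi(1)+4\psi(t^2)\le6\psi(t^2).$$

For the lower bound, we first check that $D_{met}(n,t)\ge n$. For $k\in N$, let the arcs incident to $k$ cost $2$ and all other arcs cost $1$. By (1b), every point of $P_{HK}$ has the same cost. So all tours are optimal and $\mathrm{BCP}_t$ is tight. By Lemma 2, a matching space contains a function $y^k$ with $y^k(i,\emptyset)=1+\mathbb 1\{i=k\}$ for all $i\in N$. These $n$ functions are linearly independent.

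Now let $s:=\min\{t,\sqrt n\}$. Since $\psi\le n$ and $\psi(n)=n\ln2$, we have $\psi(t^2)\le\psi(s^2)/\ln2$. It thus suffices to bound $\ln D_{met}(n,t)$ below by a constant multiple of $\psi(s^2)$.

If $s<19$, then $\psi(s^2)\le361\ln(1+n)\le722\ln n$, and the bound $D_{met}(n,t)\ge n$ suffices.

If $s\ge19$, take $r=\lfloor(s-7)/6\rfloor\ge2$ in Theorem 9. Then $s/13\le r\le s/6$ and $n\ge361$, which give

$$\frac{s^2}{338}\le\Delta\le\frac n{36},\qquad m\ge\frac n7.$$

Since $x/7\ge(1+x)^{1/3}$ for $x\ge36$, we conclude that

$$\ln D_{met}(n,t)\ge\Delta\ln\frac m\Delta\ge\Delta\ln\frac{n}{7\Delta}\ge\frac{\psi(\Delta)}3\ge\frac{\psi(s^2)}{1014}.\qquad\square$$

The case $t=2$ also bears on the experiments in [11, Tables 2 and 3]. On each of the ten instances reported there, $\mathrm{BCP}_2$ is at least as strong as every ALP bound that was computed, and on six of them it is tight. By Theorem 5, the same holds for the ALP over $\Phi_1$, which differs from $\mathrm{ALP}_0$ only in letting the coefficients depend on the stage. This follows from the reported values; we have not run new experiments.

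## 6 Conclusions

We have shown that an ALP with a cost-independent basis can match $\mathrm{BCP}_t$, and that the least number of basis functions is $\exp(\Theta(t^2\log(1+n/t^2)))$. The estimate is the same for arbitrary costs and for symmetric metric costs. The enhancement proposed in [11] is therefore inexpensive for 2-cycle elimination. For longer cycles, recovering the recent history from the unvisited set costs an exponent of order $t^2$, whereas storing that history in the state costs an exponent of order $t$.

Several questions remain. For $t\ge19$ and $n\ge t^2$, the least degree that matches $\mathrm{BCP}_t$ lies between $(t-6)(t-12)/72$ and $(e-1)t(t-1)$, and we do not know the leading constant. We also do not know whether order $n^3$ basis functions are necessary for $t=2$. Finally, our lower bound concerns exact dominance, and a smaller basis may suffice to come within a fixed factor $1-\varepsilon$ of $\mathrm{BCP}_t$ on metric instances.
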